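\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\sgn}{sgn}

\title{Dominance ratio close to one in linear time\\ for bipartite boolean quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the bipartite boolean quadratic programming problem (BBQP) with an $m\times n$ cost matrix, $m\le n$, Punnen, Sripratak and Karapetyan obtained dominance ratio $\frac14$ in $O(mn)$ time. We show that a deterministic algorithm with the same running time has dominance ratio $1-m^{-2+o(1)}$. Once $m$ exceeds a fixed power of $\log n$, the ratio is $1-(mn)^{-1+o(1)}$, and randomization raises it to $1-(mn)^{-2+o(1)}$. The costs are arbitrary. These bounds come from a reduction of the search for a solution that dominates a fraction $1-\eps$ of all solutions to $\log^{O(1)}(1/\eps)$ subproblems, each with $\log^{O(1)}(1/\eps)$ variables. We then show that ratio $1-n^{-\kappa}$ can be attained in linear time on square instances for every constant $\kappa$ if and only if boolean quadratic programs can be solved exactly in subexponential time.
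\end{abstract}

\section{Introduction}

Let $Q$ be a real $m\times n$ matrix with $m\le n$, and let $c\in\mathbb R^m$ and $d\in\mathbb R^n$ be row vectors. These data define an instance of the \emph{bipartite boolean quadratic programming problem} (BBQP):
\begin{align*}
\text{Maximize }\quad & f(x,y)=x^TQy+cx+dy\\
\text{subject to }\quad & x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
The model covers maximum weight bicliques, rank-one binary approximation and the cut norm, and it is NP-hard. It is a special case of the \emph{boolean quadratic programming problem} (BQP), in which an arbitrary quadratic function of binary variables is maximized. Conversely, a penalty that forces $x=y$ turns a BQP with $N$ variables into an $N\times N$ BBQP~\cite{psk}.

A solution \emph{dominates} every solution whose value is no larger than its own. We call it \emph{$\eps$-dominant} if it dominates at least $(1-\eps)2^{m+n}$ solutions. An algorithm has \emph{dominance ratio} at least $1-\eps$ on a class of instances if its output is $\eps$-dominant on each of them. For a randomized algorithm we require this with probability at least $\frac23$. The measure goes back to Glover and Punnen~\cite{gp}.

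Punnen, Sripratak and Karapetyan~\cite{psk} proved that a solution of BBQP whose value is at least the average dominates a quarter of all solutions. They found such a solution in $O(mn)$ time and refined the ratio to $\frac14+3\cdot2^{-m-1}$. They also proved, by padding, that certain ratios exponentially close to one are NP-hard to attain, and they asked about the gap between these bounds. Alon, Gutin and Krivelevich~\cite{agk} had earlier obtained constant ratios for Max Cut and Max-$r$-Sat. Assignment versions of BBQP are analyzed in~\cite{cp,cspb}.

Larger ratios follow from work on derandomization, at a higher cost. The pseudorandom generators of~\cite{dkn,mz} for quadratic threshold functions give ratio $1-\eps$ in time $n^{\mathrm{poly}(1/\eps)}$; see also the counting algorithm of~\cite{dds}. The strongest consequence known to us comes from Rabani and Shpilka~\cite{rs}. They construct $(m/\eps)^{O(1)}$ points that meet every halfspace containing a fraction $\eps$ of the $m$-cube. Since $f$ is affine in $x$ for fixed $y$, trying each point as $x$ and optimizing $y$ gives ratio $1-\eps$ in time $mn(m/\eps)^{O(1)}$. Thus a ratio close to one in polynomial time is already implicit in the literature. However, this method, like random sampling, multiplies the whole cost matrix by every trial vector, and it gives no such ratio in linear time.

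In this paper we separate the cost of processing the matrix from the cost of the search. Our main result, Theorem~\ref{main}, finds an $\eps$-dominant solution deterministically in time
\[
O(mn)+n\log^{O(1)}(1/\eps)+\eps^{-1-o(1)}.
\]
With randomization the last term becomes $\eps^{-1/2}\log^{O(1)}(1/\eps)$. On $n\times n$ instances, the ratio $\frac14$ of~\cite{psk} is therefore replaced by $1-n^{-2+o(1)}$, or by $1-n^{-4+o(1)}$ with randomization, in the same $O(n^2)$ time. The principal step is a reduction to subproblems whose number and size depend only polylogarithmically on $1/\eps$, and not at all on $m$, $n$ or the costs (Theorem~\ref{kernel}). We then prove a converse of the padding argument: the exponent of $n$ in these ratios can be made arbitrarily large exactly when BQP has subexponential exact algorithms (Corollary~\ref{equiv}). No complexity assumption is used. In particular we do not assume the Exponential Time Hypothesis, whose refutation has recently been claimed (see the discussion in~\cite{ku}).

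We use the following conventions. Time counts arithmetic operations and comparisons; for rational data all numbers involved have polynomial length. After an affine change of variables, solutions are sign vectors $z=(x,y)$ and the objective function is
\[
F(z)=x^TAy+\tilde cx+\tilde dy+F(0),\qquad A=Q/4 .
\]
A \emph{line} is a row or a column of $A$, and variables are identified with lines. The \emph{mass} of a vector or matrix is the sum of the squares of its entries, and $\|\cdot\|$ is the Euclidean norm. The vector $w_U$ agrees with $w$ on $U$ and is zero elsewhere. Unless stated otherwise, probabilities refer to independent uniform signs, and the \emph{density} of a set of sign vectors is its probability. A \emph{halfspace} is a set of sign vectors of the form $\{x:\ip wx\ge T\}$.

By the rounding procedure of~\cite{psk}, any $z\in[-1,1]^{m+n}$ yields a solution of value at least $F(z)$ in $O(mn)$ time: optimize $y$ with $x$ fixed, and then $x$ with $y$ fixed. We also use three standard inequalities. A polynomial $P$ of degree at most two satisfies $(\E|P|^k)^{1/k}\le(k-1)(\E P^2)^{1/2}$ for $k\ge2$ \cite[Theorem 9.21]{od}, so
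\begin{equation}\label{bonami}
\Pr\bigl[\,|P|>2k(\E P^2)^{1/2}\bigr]\le2^{-k}.
\end{equation}
Hoeffding's inequality states that $\Pr[\ip wx>a\|w\|]\le e^{-a^2/2}$ for $a\ge0$. It implies that if $p$ independent events each have probability at least $\frac12$, then fewer than $p/4$ of them occur with probability at most $e^{-p/8}$. Finally, the cases $|u|\le h$ and $|u|>h$ show that
\begin{equation}\label{quartic}
|u|\ge u^2/h-u^4/h^3\qquad(u\in\mathbb R,\ h>0).
\end{equation}

\section{Disjoint blocks and local improvement}

In this section we find a small set of lines and a short list of moves. Almost every solution will be improved by one of the moves, by an amount much larger than the norm of the matrix outside these lines.

A \emph{block} consists of a set $R$ of rows, a set $C$ of columns, and sign vectors $\xi$ on $R$ and $\zeta$ on $C$. Its \emph{value} is $\xi^TA_{RC}\zeta$, and its mass is that of the submatrix $A_{RC}$. Empty sets are allowed. Blocks or submatrices are \emph{disjoint} if they share no line. We choose the signs by Berger's fourth moment method~\cite{be}.

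\begin{lemma}\label{signs}
Let $B$ be a submatrix whose largest row mass is $\rho$. In time linear in its size, $B$ can be made into a block of value $\theta\ge0$ with $\mass(B)^2\le25\theta^2\rho$. In particular, $\mass(B)\le25\theta^2$.
\end{lemma}
\begin{proof}
Assume $\rho>0$. Let $\zeta$ be random and put $u=B\zeta$. If row $i$ has mass $\rho_i$, then $\E u_i^2=\rho_i$ and $\E u_i^4\le3\rho_i^2\le3\rho\rho_i$. Hence $\Psi=\sum_i(u_i^2-u_i^4/(6\rho))$ has mean at least $\mass(B)/2$.

Fix the signs of $\zeta$ one at a time without decreasing the conditional mean of $\Psi$. Suppose the fixed entries contribute $a$ to $u_i$, and let $s_2$ and $s_4$ be the sums of the squares and fourth powers of the other entries of row $i$. The conditional moments of $u_i$ are then $a^2+s_2$ and $a^4+6a^2s_2+3s_2^2-2s_4$, so a step takes constant time per row. At the end let $\xi$ be the sign vector of $u$. By \eqref{quartic} with $h=\sqrt{6\rho}$,
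\[
\theta=\sum_i|u_i|\ge\frac{\mass(B)}{2\sqrt{6\rho}}\ge\frac{\mass(B)}{5\sqrt\rho}.
\]
The last assertion follows from $\rho\le\mass(B)$.
\end{proof}

The submatrices come from a discrete form of the moving knife procedure~\cite{ds}.

\begin{lemma}\label{knife}
(a) Given $t$ nonnegative vectors of length $N$, each with sum at least $a$ and entries at most $b$, one can find in $O(tN)$ time $t$ disjoint index sets such that the $r$th vector has sum at least $a/t-b$ on the $r$th set.

(b) Given a submatrix of $A$ of mass $a$ whose lines have mass at most $b$, one can find in it $t$ disjoint submatrices, each of mass at least $a/t^2-2b$, in $O(mn+tn)$ time.

Neither procedure needs $a$ or $b$ as input.
\end{lemma}
\begin{proof}
(a) Compute the best values of $a$ and $b$. If $a/t\le b$, use empty sets. Otherwise scan the indices. As soon as some unserved vector has sum at least $a/t-b$ on the current interval, give it that interval and start a new one. Each interval takes less than $a/t$ from every vector still unserved, so all vectors are served.

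(b) Apply (a) to $t$ copies of the vector of row masses. This gives $t$ disjoint groups of rows, each of mass at least $a/t-b$. Apply (a) again to the $t$ vectors of column masses of these groups. The resulting submatrices have mass at least $(a/t-b)/t-b\ge a/t^2-2b$.
\end{proof}

For a set $S$ of lines, let $\sigma(S)$ be the square root of the mass that remains when these lines are deleted from $A$.

\begin{theorem}\label{blocks}
For integers $t,L\ge2$, one can find in time $O(mn)+n(tL)^{O(1)}$ a set $S$ of $(tL)^{O(1)}$ lines and $t$ disjoint blocks, each of value at least $L\sigma(S)$.
\end{theorem}
\begin{proof}
Put $\Lambda=75t^2L^2$ and $p=5t^3\Lambda^2$. If $m\le2t+p$, let $S$ contain all rows and use empty blocks. Otherwise construct five systems, each of $t$ disjoint submatrices.
\begin{enumerate}
\item Select an entry of largest absolute value and delete its two lines. Do this $t$ times. The selected entries form the first system. Call the remaining matrix $A_1$.
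\item Apply Lemma~\ref{knife}(a) to the squared entries of the $t$ heaviest rows of $A_1$. This gives $t$ submatrices with one row each.
\item Do the same for the $t$ heaviest columns of $A_1$. Delete these $t$ columns and the $t$ rows of step 2 from $A_1$ to obtain $A_2$.
\item Apply Lemma~\ref{knife}(b) to $A_2$. Delete the $p$ heaviest rows and the $p$ heaviest columns of $A_2$ to obtain $A_3$.
\item Apply Lemma~\ref{knife}(b) to $A_3$.
\end{enumerate}
Let $S$ consist of the $4t+2p$ deleted lines. Turn all the submatrices into blocks by Lemma~\ref{signs}. Output a system whose smallest value is largest, and call this value $\Theta$.

Put $\mu=25\Theta^2$. Every system contains a block of value at most $\Theta$, and that block has mass at most $\mu$. By the first system, all squared entries of $A_1$ are at most $\mu$. If $a$ is the mass of the $t$th heaviest row of $A_1$, the second system gives $a/t-\mu\le\mu$. The third system gives the same bound for columns, so every line of $A_2$ has mass at most $2t\mu$. The fourth system now gives $\mass(A_2)/t^2-4t\mu\le\mu$, whence $\mass(A_2)\le5t^3\mu$.

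Consequently every line of $A_3$ has mass at most $5t^3\mu/p=\mu/\Lambda^2$. By the first inequality of Lemma~\ref{signs}, a block of the fifth system with value at most $\Theta$ has mass at most $\mu/\Lambda$. Therefore
\[
\sigma(S)^2=\mass(A_3)\le t^2\Bigl(\frac\mu\Lambda+\frac{2\mu}{\Lambda^2}\Bigr)\le\frac{75t^2\Theta^2}{\Lambda}=\frac{\Theta^2}{L^2}.
\]

Step 1 needs only $t$ entries of largest absolute value from each row. Linear time selection finds these in $O(mn)$ time in total, after which the step takes $O(mt^2)$ time. The other steps and all applications of Lemma~\ref{signs} take $O(mn+tn)$ time.
\end{proof}

A \emph{restriction} $\pi$ leaves some variables \emph{free} and fixes the others at values in $[-1,1]$. We write $\pi z$ for the vector obtained from $z$ by overwriting the fixed coordinates. The function $F_\pi(z)=F(\pi z)$ is a BBQP objective in the free variables.

A block $(R,C,\xi,\zeta)$ defines four restrictions. The first fixes $x$ at zero on $R$, and the second fixes $y$ at zero on $C$. The other two fix the variables of $R\cup C$ at $(\xi,\zeta)$ and at $(-\xi,-\zeta)$.

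\begin{theorem}\label{improve}
Suppose $8k$ disjoint blocks each have value at least $\Theta\ge0$. With probability at least $1-3\cdot2^{-k}$, one of their $32k$ restrictions satisfies $F(\pi z)\ge F(z)+\Theta/3$.
\end{theorem}
\begin{proof}
For block $r$, let $\alpha_r$ be the sum of the terms of $F(z)$ that contain one of its row variables. Define $\beta_r$ in the same way for its column variables, and let $\gamma_r$ be the sum of the terms that contain one of each. The first two restrictions change $F$ by $-\alpha_r$ and $-\beta_r$. The average change under the other two is at least $\Theta-\alpha_r-\beta_r+\gamma_r$.

Suppose that every change is less than $\Theta/3$. Then $|\alpha_r|\ge\Theta/3$ forces $\alpha_r>0$, and $|\beta_r|\ge\Theta/3$ forces $\beta_r>0$. If both $|\alpha_r|$ and $|\beta_r|$ are less than $\Theta/3$, then $\gamma_r<0$. Hence one of the following events occurs.
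\begin{enumerate}
\item At least $k$ indices have $|\alpha_r|\ge\Theta/3$, and all such indices have $\alpha_r>0$.
\item The same holds with $\beta_r$ in place of $\alpha_r$.
\item Fewer than $2k$ indices have $\gamma_r\ge0$.
\end{enumerate}
Given $y$, the $\alpha_r$ are independent and symmetric, because the row sets are disjoint. Conditioning also on their absolute values shows that the first event has probability at most $2^{-k}$. The same argument applies to the second. The $\gamma_r$ are independent and symmetric, so the third event has probability at most $e^{-k}$ by Hoeffding's inequality.
\end{proof}

\section{Reduction to small subproblems}

Once the variables in $S$ are given, the linear coefficients of the other variables form a vector $w$ in a fixed subspace of dimension at most $|S|+1$. We want to replace most of these variables by constants. The next lemma shows that either a short list of directions correlates with the corresponding part of $w$, or that part is outweighed by a single coordinate that we keep.

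The dichotomy is in the spirit of critical index arguments for threshold functions~\cite{se}, but it must hold for the whole subspace at once. Its proof adapts the reweighting of rows of large leverage due to Cohen et al.~\cite{cl}.

\begin{lemma}\label{lev}
Let $U$ be a set of lines, let $\mathcal W\subseteq\mathbb R^U$ be spanned by $s\ge1$ given vectors, let $k\ge2$, and put $J=36sk^2$. In time $nJ^{O(1)}$ one can find $H\subseteq U$ with $|H|\le8sJ^3$ and a list $\mathcal B$ of at most $2s$ vectors supported on $U'=U\setminus H$ such that:
\begin{enumerate}
\item[(i)] each $b\in\mathcal B$ has entries in $[-1/J,1/J]$ and is supported on rows only or on columns only;
\item[(ii)] $\sum_{b\in\mathcal B}\ip vb^2\le\|v\|^2$ for every vector $v$;
\item[(iii)] for every $w\in\mathcal W$, either $\sum_{b\in\mathcal B}\ip wb^2\ge\|w_{U'}\|^2/16$, or $|w_i|\ge2k\|w_{U'}\|$ for some $i\in H$.
\end{enumerate}
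\end{lemma}
\begin{proof}
If $\mathcal W=\{0\}$, take $H$ and $\mathcal B$ empty. Otherwise let the columns of $W$ be a basis of $\mathcal W$, and put $\eta=J^{-2}$. Let $D$ be the diagonal matrix with entries $\eta$ on $H$ and $1$ elsewhere, and let $\Pi$ be the orthogonal projection onto $D\mathcal W$. Start with $H=\emptyset$. While some $i\notin H$ has $\Pi_{ii}>\eta$, add $i$ to $H$ and recompute $D$ and $\Pi$.

For $i\notin H$ we have $\Pi_{ii}=W_i(W^TD^2W)^{-1}W_i^T$, where $W_i$ is row $i$ of $W$. Adding $i$ therefore multiplies $\det(W^TD^2W)$ by $1-(1-\eta^2)\Pi_{ii}\le e^{-\eta/2}$. This determinant is never less than $\eta^{2s}\det(W^TW)$. Hence
\[
|H|\le(4s/\eta)\ln(1/\eta)\le8sJ^3 .
\]
Each step takes $O(ns^2)$ time by Gram--Schmidt orthogonalization.

At the end, scale an orthogonal basis $g_1,g_2,\ldots$ of $D\mathcal W$ so that $\frac12\le\|g_j\|\le1$. This needs no square roots: divide by the largest absolute entry and then by a power of two. For each $j$, put into $\mathcal B$ the part of $g_j$ on the rows in $U'$ and the part on the columns in $U'$. For $i\in U'$ we have $(g_j)_i^2\le\Pi_{ii}\le J^{-2}$, which gives (i). Bessel's inequality, applied separately to the row and column parts of $v_{U'}$, gives (ii).

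Let $w\in\mathcal W$. If $\|w_{U'}\|<\eta\|w_H\|$, then the second alternative of (iii) holds, since $\eta^2|H|\le8s/J\le1/(4k^2)$. Otherwise $\|Dw\|^2\le2\|w_{U'}\|^2$, and
\[
\|w_{U'}\|^2=\ip{w_{U'}}{Dw}=\ip{\Pi w_{U'}}{Dw}\le\sqrt2\,\|\Pi w_{U'}\|\,\|w_{U'}\|.
\]
It follows that
\[
\sum_{b\in\mathcal B}\ip wb^2\ge\frac12\sum_j\ip{w_{U'}}{g_j}^2\ge\frac18\|\Pi w_{U'}\|^2\ge\frac1{16}\|w_{U'}\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{fix}
Let $S$ be a set of lines, $s=|S|+1$, $\sigma=\sigma(S)$ and $k\ge2$. Let $\pi_0$ be a restriction for which the constant and linear coefficients of $F_{\pi_0}$ are known. In time $n(sk)^{O(1)}$ one can compute $(sk)^{O(1)}$ restrictions $\pi$, each with $(sk)^{O(1)}$ free variables, and the coefficients of each $F_\pi$, such that
\[
\Pr\bigl[\max_\pi F(\pi z)<F(\pi_0z)-50k^2\sigma\bigr]\le(k+2)2^{-k}.
\]
\end{lemma}
\begin{proof}
Let $U$ be the set of free variables of $\pi_0$ outside $S$. Write
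\[
F(\pi_0z)=F_0(z_S)+\ip w{z_U}+q(z_U),\qquad q(u)=\tfrac12u^TMu .
\]
Here $M$ is symmetric, $\mass(M)\le2\sigma^2$, and every term of $q$ pairs a row with a column. Any sum of distinct terms of $q(z_U)$ has mean square at most $\sigma^2$. The vector $w\in\mathbb R^U$ is an affine function of $z_S$, so it lies in a space $\mathcal W$ spanned by $s$ known vectors.

Put $U_0=U$. For $r=1,\ldots,k$, apply Lemma~\ref{lev} to $U_{r-1}$ and the projection of $\mathcal W$ onto these coordinates, obtaining $H_r$ and $\mathcal B_r$. Set $U_r=U_{r-1}\setminus H_r$ and $I_r=H_1\cup\dots\cup H_r$. We list the following extensions of $\pi_0$.
\begin{itemize}
\item For each $r$, fix the variables of $U_r$ at $\xi$, where $\xi=0$ or $\xi=jb$ with $b\in\mathcal B_r$ and $j$ an integer, $|j|\le J$. These values lie in $[-1,1]$ by (i).
\item For each $i\in I_k$, fix the variables of $U_k\cup\{i\}$ at zero.
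\end{itemize}
The free variables always lie in $S\cup I_k$. No term of $F$ contains two newly fixed nonzero variables, by (i); in particular $q(\xi)=0$. Thus $F_\pi$ is obtained from $F_{\pi_0}$ by reading only its constant and linear coefficients and the lines of the free variables of $\pi$. This proves the bounds on time and size.

Now condition on $z_S$, which determines $w$.

\emph{Case 1: the first alternative of (iii) holds in some round $r$.} Put $\nu=\|w_{U_r}\|$. We claim that some listed $\xi$ for this round satisfies
\begin{equation}\label{xi}
\ip w\xi\ge2k\nu\qquad\text{and}\qquad\|M\xi\|\le24k\sigma .
\end{equation}
If $\nu=0$, take $\xi=0$. Otherwise put $a_b=|\ip wb|/\nu$ for $b\in\mathcal B_r$, so that $\frac1{16}\le\sum_ba_b^2\le1$. The vectors with $a_b<1/(12s)$ contribute at most $\frac1{72}$ to this sum. Applying (ii) to the rows of $M$ gives $\sum_b\|Mb\|^2\le2\sigma^2$, so the vectors with $\|Mb\|>8\sigma a_b$ contribute at most $\frac1{32}$. Since $\frac1{72}+\frac1{32}<\frac1{16}$, some $b$ is of neither kind. For this $b$ we have $j=\lceil2k/a_b\rceil\le3k/a_b\le J$, and one of $\pm jb$ satisfies \eqref{xi}.

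The choice of $\xi$ depends only on $z_S$. For the corresponding restriction,
\[
F(\pi z)-F(\pi_0z)=\bigl[\ip w\xi-\ip w{z_{U_r}}\bigr]+\bigl[q(z_{I_r})-q(z_U)+\ip{M\xi}{z_{I_r}}\bigr].
\]
By \eqref{bonami} and \eqref{xi}, the first bracket is negative with probability at most $2^{-k}$. The second has root mean square at most $\sigma+24k\sigma\le25k\sigma$. It is therefore less than $-50k^2\sigma$ with probability at most $2^{-k}$.

\emph{Case 2: the second alternative holds in every round.} Put $\nu=\|w_{U_k}\|$. There are $k$ distinct indices $i_r\in H_r$ with $|w_{i_r}|\ge2k\nu$. Fixing $U_k\cup\{i_r\}$ at zero changes the objective by
\[
-w_{i_r}z_{i_r}-\ip w{z_{U_k}}+\bigl[q(z_{I_k\setminus\{i_r\}})-q(z_U)\bigr].
\]
Except with probability $2^{-k}$, the first term is at least $2k\nu$ for some $r$. By \eqref{bonami}, the second term is at least $-2k\nu$ except with probability $2^{-k}$, and the bracket is at least $-2k\sigma$ for every $r$ except with probability $k2^{-k}$.

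In both cases the conditional failure probability is at most $(k+2)2^{-k}$. Averaging over $z_S$ completes the proof.
\end{proof}

The gain in Theorem~\ref{improve} pays for the loss in Lemma~\ref{fix}, so no additive error remains.

\begin{theorem}\label{kernel}
For every integer $k\ge2$, one can compute deterministically, in time $O(mn)+nk^{O(1)}$, a list $\mathcal L$ of $k^{O(1)}$ restrictions, each with $k^{O(1)}$ free variables, together with the coefficients of each $F_\pi$, such that
\[
\Pr\bigl[\max_{\pi\in\mathcal L}F(\pi z)\ge F(z)\bigr]\ge1-2^{-k}.
\]
All implied constants are absolute.
\end{theorem}
\begin{proof}
Let $k'=2k+20$. Apply Theorem~\ref{blocks} with $t=8k'$ and $L=150k'^2$, and put $\sigma=\sigma(S)$. By Theorem~\ref{improve}, except with probability $3\cdot2^{-k'}$, one of the $32k'$ restrictions $\pi_0$ defined by the blocks increases $F(z)$ by at least $50k'^2\sigma$. The constant and linear coefficients of $F_{\pi_0}$ are obtained by reading the lines of its block. As the blocks are disjoint, this takes $O(mn+k'n)$ time for all $\pi_0$ together.

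Apply Lemma~\ref{fix} with parameter $k'$ to every $\pi_0$, and let $\mathcal L$ be the union of the lists. The total failure probability is at most $(3+32k'(k'+2))2^{-k'}\le2^{-k}$.
\end{proof}

\section{Algorithms with dominance ratio close to one}\label{algs}

Fix $0<\eps\le\frac14$, and let $T$ be the largest number with $\Pr[F\ge T]\ge\eps$. Every solution of value at least $T$ is $\eps$-dominant. Apply Theorem~\ref{kernel} with $k=\lceil\log_2(2/\eps)\rceil$. Then $\sum_{\pi\in\mathcal L}\Pr[F_\pi\ge T]\ge\eps-2^{-k}\ge2^{-k}$, so some $\pi\in\mathcal L$ satisfies
\begin{equation}\label{dense}
\Pr[F_\pi\ge T]\ge2^{-\ell},\qquad\text{where }\ \ell=k+\lceil\log_2|\mathcal L|\rceil=k+O(\log k).
\end{equation}
Our algorithms search every subproblem $F_\pi$, keep the best point $\pi z$ found, and round that one point in $O(mn)$ time. They do not need to know $T$. It suffices that the search reaches value $T$ on a subproblem satisfying \eqref{dense}.

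The deterministic search uses a set that meets all dense halfspaces, as in~\cite{rs}. Because the dimension is now small, such a set is easy to build from the following result of Gopalan, Kane and Meka \cite[Corollary 1.2]{gkm}. For all $N$ and $\delta$, there is a polynomial time computable map $G:\{0,1\}^r\to\{-1,1\}^N$, with $r=O(\log(N/\delta)(\log\log(N/\delta))^2)$, such that the density of every halfspace and that of its preimage differ by at most $\delta$. We combine it with the monotonicity in partial sums exploited in~\cite{mz} and with two-point sampling~\cite{cg}.

\begin{lemma}\label{hit}
Let $\ell\ge2$ and $1\le N\le\ell^{O(1)}$. In time $2^{\ell+O(\sqrt\ell\log^2\ell)}$ one can list a subset of $\{-1,1\}^N$ that meets every halfspace of density at least $2^{-\ell}$.
\end{lemma}
\begin{proof}
Put $j=\lceil\sqrt\ell\rceil$, $B=j+1$ and $\rho=2^{-j-1}/N$. We first show that such a halfspace $E$ contains a product of at most $B$ halfspaces, each of density at least $\rho$, on intervals that partition the coordinates.

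Let $E$ have weight vector $w$ and density $p$. If $p>2^{-j}$, one factor suffices. Otherwise consider the martingale $P_a=\Pr[E\mid x_1,\ldots,x_a]$. It satisfies $P_0=p$, $P_{a+1}\le2P_a$ and $P_N\in\{0,1\}$. Stop it when it first reaches $2^jp$ or more, or else at time $N$. The stopped value has mean $p$, and it is either zero or in $[2^jp,2^{j+1}p)$. The level $2^jp$ is thus reached with probability at least $2^{-j-1}$. Hence, for some $a\ge1$, the set $E_1\subseteq\{-1,1\}^a$ on which $P_a\ge2^jp$ has density at least $\rho$.

Since $P_a$ is a nondecreasing function of $\sum_{i\le a}w_ix_i$, the set $E_1$ is a halfspace. Take a member of $E_1$ with the smallest partial sum. Its completions in $E$ form a halfspace $E'$ of density at least $2^jp$, and $E_1\times E'\subseteq E$. Continue with $E'$. The density grows by a factor of at least $2^j$ each time, so there are at most $\ell/j\le j$ splits. This gives the product.

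Take $G$ with $\delta=\rho/2$ and put $h=\lceil4B/\rho\rceil$. Adding unused bits if necessary, assume $2^r\ge h$; still $r=O(\sqrt\ell\log^2\ell)$. Identify $\{0,1\}^r$ with a field and fix $h$ distinct elements $\lambda_1,\ldots,\lambda_h$. For uniform field elements $\alpha$ and $\beta$, the points $G(\alpha+\lambda_i\beta)$ are pairwise independent. Each of them satisfies a given factor of the product with probability at least $\rho/2$. By Chebyshev's inequality, they all miss that factor with probability at most $2/(h\rho)\le1/(2B)$. Some pair $(\alpha,\beta)$ therefore serves all factors.

Now enumerate all pairs $(\alpha,\beta)$, all partitions into at most $B$ intervals, and all ways of copying one of the $h$ points onto each interval. One of the resulting vectors lies in $E$. Their number is at most $2^{2r}(N+1)^Bh^B=2^{\ell+O(\sqrt\ell\log^2\ell)}$.
\end{proof}

\begin{theorem}\label{main}
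Let $0<\eps\le\frac14$ and $k=\lceil\log_2(2/\eps)\rceil$. An $\eps$-dominant solution of BBQP can be found
\begin{enumerate}
\item[(a)] deterministically, in time $O(mn)+nk^{O(1)}+\eps^{-1}2^{O(\sqrt k\log^2k)}$;
\item[(b)] with probability at least $1-\eps$, in time $O(mn)+(n+\eps^{-1/2})k^{O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a subproblem satisfying \eqref{dense}, write $(u,v)$ for its free row and column variables, and let $E=\{(u,v):F_\pi(u,v)\ge T\}$. With either of $u,v$ fixed, the other can be optimized in time $k^{O(1)}$. In particular, a subproblem with an empty side is solved directly.

(a) For some $v$, the halfspace $\{u:(u,v)\in E\}$ has density at least $2^{-\ell}$. Try every $u$ in the set of Lemma~\ref{hit} and optimize $v$. One trial reaches value $T$.

(b) The set $E$ is contained in the product of its two projections, so one projection has density at least $2^{-\ell/2}$. Draw $k2^{\lceil\ell/2\rceil}$ random vectors $u$ and optimize $v$ for each. Do the same with the two sides exchanged. The probability that no trial reaches value $T$ is at most $e^{-k}\le\eps$.

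The time bounds follow from Theorem~\ref{kernel} and $2^\ell\le\eps^{-1}k^{O(1)}$.
\end{proof}

\begin{corollary}\label{linear}
BBQP has a deterministic $O(mn)$ time algorithm with dominance ratio at least $1-m^{-2+o(1)}$, and a randomized one with ratio at least $1-m^{-4+o(1)}$. There is an absolute constant $C$ such that, for $m\ge(\log n)^C$, the ratios can be raised to $1-(mn)^{-1+o(1)}$ and $1-(mn)^{-2+o(1)}$, respectively.
\end{corollary}
\begin{proof}
Let $\eps$ be the smallest power of $\frac12$ for which the term of Theorem~\ref{main} containing $\eps^{-1}$, or $\eps^{-1/2}$, is at most $m^2$; for bounded $m$ take $\eps=\frac14$. This gives the first two ratios. Here $k=O(\log 2m)$, so $nk^{O(1)}=O(mn)$. For the other two ratios use $mn$ in place of $m^2$. Then $k=O(\log n)$, and the hypothesis on $m$ again gives $nk^{O(1)}=O(mn)$.
\end{proof}

For an $n\times n$ instance and $\eps=4^{-n-1}$, an $\eps$-dominant solution is optimal. Theorem~\ref{main}(b) then takes time $2^nn^{O(1)}$, as does enumerating $x$ and optimizing $y$. Hence any exponent below $\frac12$ in that theorem would improve on this exact enumeration by an exponential factor.

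\section{Dominance ratio and exact algorithms}

Padding shows that large dominance ratios yield exact algorithms~\cite{psk}. For a converse we must reduce the number of variables from $k^{O(1)}$ to $O(k)$. We allow $2^{\gamma k}$ subproblems for an arbitrarily small $\gamma>0$, as in the sparsification lemma for satisfiability~\cite{ipz}.

A \emph{merge} of $N$ variables into $K$ classes is a substitution $x_i=\chi_iu_{h(i)}$, where $\chi\in\{-1,1\}^N$ and $h:\{1,\ldots,N\}\to\{1,\ldots,K\}$. Its \emph{image} is the set of vectors $x$ obtained from all $u\in\{-1,1\}^K$. Merging rows and columns separately turns a BBQP into a BBQP.

The next lemma follows the hashing approach of~\cite{rs}. Its point is that the number of merges becomes much smaller than $2^\ell$ when $K/\ell$ is a large constant. We use the small-bias spaces of Naor and Naor~\cite{nn}: in time $(N/\delta)^{O(1)}$ one can construct a multiset of sign vectors of length $N$ on which every nonconstant multilinear monomial has mean in $[-\delta,\delta]$.

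\begin{lemma}\label{merge}
Let $\ell$ be a positive integer and let $K\ge3600\ell$ be a power of two. In time $2^{O(\ell^2/K)}(NK)^{O(1)}$ one can list merges into $K$ classes such that every halfspace of density at least $2^{-\ell}$ in $\{-1,1\}^N$ meets the image of one of them.
\end{lemma}
\begin{proof}
If $N\le K$, one injective $h$ suffices, so assume $N>K$. Put $p=120\ell$. List all pairs $(h,\chi)$, where $h$ ranges over a pairwise independent family of size $O(N^2)$ and $\chi$ over a space of bias $\delta=2^{-\lceil4p^2/K\rceil}(NK)^{-C_0}$. Here $C_0$ is a sufficiently large absolute constant.

Let $\{x:\ip wx\ge T\}$ have density at least $2^{-\ell}$, and set $\sgn0=1$. Let $H$ index $p$ entries of $w$ of largest absolute value, and put
\[
\theta=\min_{i\in H}|w_i|,\qquad\nu^2=\sum_{i\notin H}w_i^2,\qquad\Delta=\theta+\nu/\sqrt K,\qquad Z_0=2\sqrt\ell\,\nu-60\ell\theta .
\]
Since $e^{-p/8}+e^{-2\ell}<2^{-\ell}$, Hoeffding's inequality gives a point of the halfspace that has $x_i\ne\sgn w_i$ for at least $p/4$ indices in $H$ and has $\sum_{i\notin H}w_ix_i\le2\sqrt\ell\,\nu$. Thus
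\begin{equation}\label{thr}
T\le\sum_{i\in H}|w_i|+Z_0 .
\end{equation}

Call a class \emph{occupied} if it meets $H$. Let $H'$ be the set of indices in $H$ that share a class with another index in $H$. Let $\nu_a^2$ be the sum of $w_i^2$ over the indices $i\notin H$ in class $a$. For random $h$, the means of $|H'|$, $\sum_{a\text{ occupied}}\nu_a^2$ and $\sum_a\nu_a^4$ are at most $p^2/K$, $p\nu^2/K$ and $\theta^2\nu^2+\nu^4/K$, respectively. By Markov's inequality we can fix $h$ with
\begin{equation}\label{hash}
|H'|\le4p^2/K,\qquad\sum_{a\text{ occupied}}\nu_a^2\le\nu^2/4,\qquad\sum_a\nu_a^4\le4\nu^2\Delta^2 .
\end{equation}

Let $\mathcal E$ be the event that $\chi_i=\sgn w_i$ for all $i\in H'$. Its indicator is a polynomial in $\chi$ with mean $2^{-|H'|}$ whose coefficients have absolute sum one. In each occupied class $a$, choose an index $i\in H$ and set $u_a=\chi_i\sgn w_i$. On $\mathcal E$ this gives $x_i=\sgn w_i$ throughout $H$. Some listed $\chi$ satisfies $\mathcal E$, which settles the case $\nu=0$.

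Assume $\nu>0$. Put $Y_a=\sum_{i\notin H,\,h(i)=a}\chi_iw_i$ and
\[
Z=\sum_{a\text{ occupied}}u_aY_a+\sum_{a\text{ unoccupied}}\Bigl(\frac{Y_a^2}{7\Delta}-\frac{Y_a^4}{(7\Delta)^3}\Bigr).
\]
Set $u_a=\sgn Y_a$ in the unoccupied classes. By \eqref{quartic}, on $\mathcal E$ we have $\ip wx\ge\sum_{i\in H}|w_i|+Z$. In view of \eqref{thr}, it remains to find a listed $\chi$ with $\mathbf 1_{\mathcal E}(Z-Z_0)>0$.

For uniform $\chi$, the $Y_a$ are independent of the signs on $H$ and satisfy $\E Y_a=0$, $\E Y_a^2=\nu_a^2$ and $\E Y_a^4\le3\nu_a^4$. By \eqref{hash}, the arithmetic--geometric mean inequality and $K\ge3600\ell$,
\[
\E[Z\mid\mathcal E]\ge\frac{\nu^2}{7\Delta}\Bigl(\frac34-\frac{12}{49}\Bigr)\ge\frac{\nu^2}{14\Delta}\ge4\sqrt\ell\,\nu-56\ell\Delta\ge3\sqrt\ell\,\nu-56\ell\theta\ge Z_0+\nu+\theta .
\]
So the polynomial $\mathbf 1_{\mathcal E}(Z-Z_0)$ has mean at least $2^{-4p^2/K}(\nu+\theta)$. Its coefficients have absolute sum at most $(NK)^{O(1)}(\nu+\theta)$, because $\sum_{i\notin H}|w_i|\le\sqrt N\nu$ and $\Delta\ge\nu/\sqrt K$. For large $C_0$, its mean over the small-bias space is therefore positive.
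\end{proof}

\begin{theorem}\label{sparse}
Fix $0<\gamma\le1$. Finding an $\eps$-dominant solution of BBQP reduces deterministically to solving $O_\gamma(\eps^{-\gamma})$ instances of BBQP exactly, each with $O(\gamma^{-3}\log(1/\eps))$ variables. The reduction takes time $O(mn)+n\log^{O(1)}(1/\eps)+O_\gamma(\eps^{-\gamma})$.
\end{theorem}
\begin{proof}
Proceed as in Section~\ref{algs}. Consider a subproblem satisfying \eqref{dense}, and let $E=\{(u,v):F_\pi(u,v)\ge T\}$. At least a fraction $2^{-\ell-1}$ of all $v$ have the property that the halfspace $\{u:(u,v)\in E\}$ has density at least $2^{-\ell-1}$.

Let $\lambda\ge1$. Apply Lemma~\ref{merge} to the free rows, with parameter $\ell+1$ and with $K$ the least power of two that is at least $3600\lambda(\ell+1)$. The images contain $2^{O(\lambda\ell)}$ points in total and meet all of these halfspaces. Hence some point $u$ in an image has $\Pr_v[(u,v)\in E]\ge2^{-\ell'}$, where the integer $\ell'=O(\lambda\ell)$ is determined by $\ell$, $K$ and the length of the list.

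Apply Lemma~\ref{merge} to the free columns, with parameter $\ell'$ and with $K$ the least power of two that is at least $3600\lambda^2\ell'$. Some image contains a $v$ with $(u,v)\in E$. Thus some pair of a row merge and a column merge gives an instance of optimal value at least $T$.

Over all subproblems we produce $2^{O(\ell/\lambda)}(\lambda\ell)^{O(1)}$ instances, in time of the same order, and each has $O(\lambda^3\ell)$ variables. Take $\lambda$ to be a sufficiently large constant multiple of $1/\gamma$. The best of the optimal solutions is lifted to $[-1,1]^{m+n}$ and rounded.
\end{proof}

\begin{corollary}\label{equiv}
The following statements are equivalent, both for deterministic and for randomized algorithms.
\begin{enumerate}
\item[(a)] For every $\delta>0$, BQP with $N$ variables can be solved exactly in time $O(2^{\delta N})$.
\item[(b)] For every $\kappa>0$, some $O(n^2)$ time algorithm has dominance ratio at least $1-n^{-\kappa}$ on $n\times n$ instances of BBQP.
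\item[(c)] There is a constant $a$ such that (b) holds with $O(n^a)$ in place of $O(n^2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (a), and let $\kappa\ge1$. Apply Theorem~\ref{sparse} with $\eps=n^{-\kappa}/4$ and $\gamma=1/\kappa$. It produces $O(n)$ instances with $O(\kappa^4\log n)$ variables each. For sufficiently small $\delta$, each is solved in time $O(n)$. Only one particular instance needs to be solved correctly, so the success probability of a randomized algorithm is preserved. This proves (b), and (b) implies (c).

Assume (c). Write a BQP with $N$ variables as an $N\times N$ BBQP. For large $N$, pad it with zero coefficients to size $n=\lceil2^{3N/\kappa}\rceil$. At least a fraction $4^{-N}>n^{-\kappa}$ of its solutions are optimal, so an $n^{-\kappa}$-dominant solution is optimal. We may assume $a\ge2$, so the time taken is $O(2^{3aN/\kappa})$. Choosing $\kappa\ge3a/\delta$ proves (a).
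\end{proof}

\section{Conclusion}

The time needed to read an instance of BBQP suffices, up to a constant factor, to find a solution that dominates all but an inverse polynomial fraction of the solutions. Whether the degree of that polynomial can be made arbitrarily large is equivalent to a question about exact algorithms for BQP. This describes the gap noted in~\cite{psk} without a complexity assumption.

Two questions remain. We do not know whether the exponent $\frac12$ of Theorem~\ref{main}(b) can be attained deterministically. Also, the powers of $k$ in Theorem~\ref{kernel} are large, so our guarantees are asymptotic and we report no experiments. A reduction with small powers could be useful for generating starting solutions for local search.

\end{document}
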